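# ON DIRECTIONAL REGRESSION FOR HIGH-DIMENSIONAL ELLIPTICAL PREDICTORS: SHARP CONSISTENCY CONDITIONS AND THE LIMITING ERROR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Luo (2018) proved that the population kernel matrix of directional regression recovers the central subspace exactly when the predictor dimension $p$ is large. His theorem assumes a quadratic conditional variance, a concentrated radius, a bounded structural dimension $d$, and signals of comparable strength. We extend it to all elliptical predictors with finite fourth moments. Over the regressions in which $p-d\to\infty$ and the weakest signal is bounded below, his condition on the radius is by itself necessary and sufficient. We then study the sample estimator, with $d$ fixed, a fixed number $H$ of equal slices, a convergent regression model, and $p/n\to\gamma<1-1/H$. Under a coverage condition, the estimator is consistent if and only if $\gamma=0$. For $\gamma>0$ we find the limits of its leading eigenvalues and, barring a tie at the $d$th of them, the limits of its angles to the central subspace. The sample results hold for the conventional method when the observed radii concentrate uniformly, and for its contour-projected version under every elliptical law with known center (and known scatter if $\gamma=0$).

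*Key words and phrases:* Central subspace, directional regression, elliptical distribution, phase transition, random matrix.

## 1. Introduction

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ by a few linear combinations that carry all of its information about a response $Y$. That is, it seeks $\beta\in\mathbb R^{p\times d}$, $d<p$, such that

$$Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X.\tag{1.1}$$

When the column space of smallest dimension in (1.1) is unique, it is called the central subspace and is written $\mathcal S_{Y|X}$ (Cook (1998)). For a standardized predictor, directional regression (Li and Wang (2007)) estimates it by the $d$ leading eigenvectors of a sample version of

$$M_{DR}=2E[\{E(XX^{\mathsf T}|Y)-I_p\}^2]+2M_{SIR}^2+2\,\mathrm{tr}(M_{SIR})M_{SIR},\tag{1.2}$$

where $M_{SIR}=\mathrm{var}\{E(X|Y)\}$. We call the method *exact* if the $d$ largest eigenvalues of $M_{DR}$ strictly exceed the others and their eigenvectors span $\mathcal S_{Y|X}$.

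The usual justification of (1.2) needs $\mathrm{var}(X|\beta^{\mathsf T}X)$ to be constant, and the normal is the only elliptical law with this property. For other elliptical laws, Luo, Wang and Tsai (2009) and Portier and Delyon (2013) changed the kernel matrix, while Luo (2018) changed the rule that selects its eigenvectors. Their asymptotic results for estimators keep $p$ fixed.

Luo (2018, Theorem 6) also proved that, at the population level, no adjustment is needed when $p$ is large. He assumed that the conditional variance is quadratic, that $d$ is bounded, that the eigenvalues within $\mathcal S_{Y|X}$ have bounded ratios, and that

$$E(\|X\|^4/p^2)\to1.\tag{1.3}$$

We strengthen this theorem in two directions.

The first concerns the kernel matrix. We give a bound that holds for every elliptical law with finite fourth moments and contains Luo's theorem. If the weakest signal is bounded below and $p-d\to\infty$, then (1.3) is the only further condition needed, and it cannot be weakened. If arbitrarily weak signals are allowed and $p>2d$, then the quadratic variance condition is necessary.

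The second and larger part concerns the estimator. Exactness of $M_{DR}$ for large $p$ does not say whether a sample of size $n$ reveals the subspace. Under the conditions of Section 4, which include fixed $d$ and equal slices, we compute the limiting error when $p$ is proportional to $n$. We treat the estimator with its sample centering, sample standardization, and both first-order terms of (1.2).

Several earlier results are close to this second part. Lin, Zhao and Liu (2018) showed that sliced inverse regression is consistent if and only if $p/n\to0$. Exact phase transitions are known for matrices that are linear in $X_iX_i^{\mathsf T}$. For Gaussian predictors, see Lu and Li (2020), Mondelli and Montanari (2019) and, with matrix-valued weights, Krzakala, Mergny and Piccolo (2026). For rotationally invariant designs, see Dudeja et al. (2020) and Zhang et al. (2026). Latourelle-Vigeant and Misiakiewicz (2026) found the order of the sample size needed by tensor methods under spherical predictors. The sample version of (1.2) is a nonlinear function of the slice moments and, to our knowledge, its limiting error has not been found before.

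Section 2 gives the bound on the kernel matrix, and Section 3 the necessary and sufficient condition for exactness. Section 4 treats the sample estimator, and Section 5 derives explicit thresholds for symmetric regressions. The proofs are in the Appendix.

## 2. Elliptical Predictors Beyond the Quadratic Variance Family

Write $X=RU$, where $R=p^{-1/2}\|X\|>0$, and $U$ is uniform on the sphere of radius $p^{1/2}$ and independent of $R$. In this section and the next, $E(R^2)=1$ and $E(R^4)<\infty$. Let $\beta$ be an orthonormal basis of $\mathcal S_{Y|X}$, with $1\le d<p$. We use $\Pi(\cdot)$ for the projection onto a subspace, and $\|\cdot\|$ for the Euclidean norm and the operator norm.

For a unit vector $v\perp\mathcal S_{Y|X}$, let $g=\mathrm{var}(v^{\mathsf T}X|\beta^{\mathsf T}X)$. This is a function of $\|\beta^{\mathsf T}X\|$ and does not depend on $v$. An orthogonal transformation of $X$ that fixes $\mathcal S_{Y|X}$ pointwise preserves the law of $(X,Y)$. Hence $E(X|Y)\in\mathcal S_{Y|X}$, and $E(XX^{\mathsf T}|Y)$ acts on $\mathcal S_{Y|X}^\perp$ as the scalar $E(g|Y)$. This structure is known; see Portier and Delyon (2013). It follows that $M_{DR}$ acts on $\mathcal S_{Y|X}^\perp$ as

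$$\mu_0=2\,\mathrm{var}\{E(g|Y)\}.$$

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\beta^{\mathsf T}M_{DR}\beta$. Directional regression is exact if and only if $\mu_d>\mu_0$.

Put $\kappa=E(X_1^2X_2^2)=pE(R^4)/(p+2)$, so that $E(X_1^4)=3\kappa$. The least squares regression of $g$ on $\|\beta^{\mathsf T}X\|^2$ is

$$g=1+\delta(\|\beta^{\mathsf T}X\|^2-d)+\varepsilon,\qquad\delta=\frac{\kappa-1}{(d+2)\kappa-d}.\tag{2.1}$$

Let $\eta^2=E(\varepsilon^2)$. The quadratic variance ellipticity family of Luo (2018) is the case $\eta=0$, and $\delta$ is the coefficient in his Theorem 1.

**Theorem 1.** *Let $X$ be any standardized elliptical predictor with $E(R^4)<\infty$.*

*(a) For every response satisfying* (1.1),

$$\mu_0^{1/2}\le|\delta|\sum_{i=1}^d\mu_i^{1/2}+2^{1/2}\eta,\qquad\mu_0\le2(\kappa-1)+\frac{4\kappa}{p-d}.\tag{2.2}$$

*(b) Let $0<r\le1$ and $\Delta=|\delta|\{1+(d-1)r^{-1/2}\}$. If $\eta=0$ and $\Delta<1$, then directional regression is exact whenever $\mu_d\ge r\mu_1>0$.*

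*(c) Suppose $p>2d$. If $\eta>0$ or $\Delta>1$, then there is a binary response with a $d$-dimensional central subspace such that $\mu_0>\mu_d\ge r\mu_1>0$.*

Under (1.3) with bounded $d$, we have $\delta\to0$. Thus (b) gives Theorem 6 of Luo (2018), whose ratio condition we read in an eigenbasis. Part (c) shows that the threshold for $\Delta$ is sharp. It also shows that, outside the quadratic variance family, no condition on the ratio $\mu_d/\mu_1$ alone can ensure exactness.

## 3. Exactness of Directional Regression in High Dimensions

Consider a sequence of predictors and responses indexed by $p$. All of the quantities above, including $d$, may depend on $p$. In view of Theorem 1(c), we replace the ratio condition by a lower bound on the weakest signal.

**Theorem 2.** *For any sequence of standardized elliptical predictors with finite fourth moments, the following are equivalent.*

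*(a) Condition* (1.3) *holds.*

*(b) For every sequence of responses with $p-d\to\infty$ and $\liminf\mu_d>0$, directional regression is exact for all large $p$.*

*(c) The same conclusion holds for every sequence of responses with $d=2$, $\liminf\mu_2>0$, and $\liminf\mu_2/\mu_1>0$.*

No form is imposed on the conditional variance, and $d/p$ may tend to one. By comparison, the extension discussed after Theorem 6 of Luo (2018) needs $\eta=0$, $\delta\le0$, and $d=o\{p(\mu_d/\mu_1)^{1/2}\}$.

## 4. The Sample Estimator in High Dimensions

Now let $p=p_n\to\infty$, and fix $d$ and $H\ge2$, with $H$ dividing $n$. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X_i=R_iU_i$. We no longer assume that $R$ has any moments. The estimator is computed as follows.

Step 0. Replace $X_i$ by $c_iX_i$, where $c_i>0$ may depend on the data. The conventional method has $c_i=1$.

Step 1. Standardize by the sample mean and the sample covariance matrix $\hat\Sigma$, with divisor $n$.

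Step 2. Form $H$ slices of equal size from the ranks of the $Y_i$, breaking ties by index. Compute $\hat M$ from (1.2) using slice averages.

Step 3. Let $\hat{\mathcal S}$ be the span of $\hat\Sigma^{-1/2}\hat v_1,\dots,\hat\Sigma^{-1/2}\hat v_d$, where the $\hat v_j$ are the leading eigenvectors of $\hat M$.

Let $\hat\vartheta_1\le\dots\le\hat\vartheta_d$ be the principal angles between $\hat{\mathcal S}$ and $\mathcal S_{Y|X}$. Steps 1–3 are affine equivariant, so for a general scatter matrix these are the angles in the inner product that it defines. We use three conditions.

(C1) $p/n\to\gamma\in[0,1-1/H)$.

(C2) $(\beta^{\mathsf T}U,Y)$ converges in distribution to $(Z,Y_\infty)$, where $Y_\infty$ has a continuous distribution function $F$.

(C3) $\max_i|c_iR_i-1|\to0$ in probability.

In (C2), $Z$ is necessarily $N(0,I_d)$. The limiting slice label is $S=\lceil HF(Y_\infty)\rceil$. Condition (C3) covers the following cases.

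**Example 1.** For the conventional method, (C3) holds if $nP(|R-1|>\epsilon)\to0$ for every $\epsilon>0$. When $\gamma>0$, this includes the normal law, the uniform laws on a sphere and in a ball, and the Pearson Type II laws with fixed shape. The center and scatter may be unknown. This requirement is not implied by (1.3).

**Example 2.** The contour projection of Luo, Wang and Tsai (2009) takes $c_i=1/R_i$, and then (C3) holds for every elliptical law. Suppose that the center is known, the scatter is unknown, and $\gamma>0$. One can then take $c_i\propto(X_i^{\mathsf T}\hat\Sigma_T^{-1}X_i)^{-1/2}$, where $\hat\Sigma_T$ is Tyler's scatter estimator; the common factor does not affect the estimator. The vectors $c_iX_i$ depend only on the $U_i$, so it suffices to check (C3) for normal data. There it follows from Lemmas 2.1 and 2.2 of Zhang, Cheng and Singer (2016), by which the $c_i^2$, scaled to average one, tend uniformly to one.

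We now describe the limit for $\gamma>0$. Put

$$\theta_+=\Big(\frac{1-\gamma}{H-1-\gamma}\Big)^{1/2},\qquad\lambda_+=\gamma\{(H-1-\gamma)^{1/2}+(1-\gamma)^{1/2}\}^2.$$

For $0<\theta\le\theta_+$, let

$$\rho=\gamma(1+\theta),\qquad a=\frac{(1+\theta)(1-\rho)}{\theta},\qquad\lambda=\gamma a+(H-1)\rho.\tag{4.1}$$

Condition (C1) gives $\rho<1$. We have $\lambda=\gamma(1+\theta)\{H-1-\gamma+(1-\gamma)/\theta\}$, which decreases from $\infty$ to $\lambda_+$ and has zero derivative at $\theta_+$. Thus $\theta$, $\rho$ and $a$ are functions of $\lambda\ge\lambda_+$.

Let $\mathcal L$ be the $H(d+1)$-dimensional space of variables $f=\alpha(S)+b(S)^{\mathsf T}Z$, with the $L^2$ inner product, and let $\mathcal L_0$ be its mean-zero subspace. With $\tau=(H-1)\gamma+(1-\gamma)E\|E(Z|S)\|^2$, define a quadratic form on $\mathcal L_0$ by

$$\begin{aligned}T_\lambda(f)={}&a\{E(f^2)-(1-\gamma)\|E(Zf)\|^2\}-(1-\rho)\,\mathrm{tr}\,\mathrm{var}\{E(Zf|S)\}\\&+(\rho-\gamma-\tau)\,\mathrm{var}\{E(f|S)\}-(1-\gamma)\|E\{ZE(f|S)\}\|^2.\end{aligned}\tag{4.2}$$

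It depends on the regression only through the first two moments of $Z$ within the slices.

Let $\ell_1\ge\dots\ge\ell_N$ be the values $\lambda>\lambda_+$ at which $T_\lambda$ is singular, each repeated according to the dimension of its null space. We call them the roots. The proof shows that there are finitely many, and that $\partial T_\lambda/\partial\lambda$ is positive definite. Choose corresponding null vectors $f_1,\dots,f_N$ that are orthonormal for $\partial T_\lambda/\partial\lambda$ at each root. Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of

$$\Omega=\sum_{j\le\min(d,N)}E(Zf_j)E(Zf_j)^{\mathsf T}.$$

**Theorem 3.** *Suppose* (C1)–(C3) *hold with $\gamma>0$. Then $N$ is the number of negative eigenvalues of $T_{\lambda_+}$, and the following hold, with limits in probability.*

*(a) For fixed $j$, the $j$th largest eigenvalue of $\hat M$ tends to $2\ell_j$ if $j\le N$, and to $2\lambda_+$ if $j>N$.*

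*(b) If $N\le d$ or $\ell_d>\ell_{d+1}$, then*

$$\cos^2\hat\vartheta_j\to\frac{(1-\gamma)\omega_j}{1-\gamma\omega_j},\qquad j=1,\dots,d.\tag{4.3}$$

*(c) In all cases there is a $\vartheta>0$ such that $P(\hat\vartheta_1>\vartheta)\to1$.*

By (c), no direction of the central subspace is estimated consistently when $\gamma>0$, even if the response is noiseless. This leads to a sharp condition for consistency. Let $M_\infty$ be the $d\times d$ matrix (1.2) computed from $(Z,S)$. Its nonsingularity is the usual coverage condition.

**Theorem 4.** *Suppose* (C1)–(C3) *hold and $M_\infty$ is nonsingular. Then $\|\Pi(\hat{\mathcal S})-\Pi(\mathcal S_{Y|X})\|\to0$ in probability if and only if $\gamma=0$.*

The upper limit in (C1) marks a degeneracy. If $1-1/H<\gamma<1$, then a positive proportion of the dimensions of the centered design consists of vectors that vanish outside a single slice. By (A.1) below, they give $\hat M$ the eigenvalue $2(H-1)$ whatever the response.

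## 5. Explicit Thresholds for Symmetric Regressions

Second-order methods matter most when $E(Z|S)=0$, since first-order methods then have no signal. In this case put $D=E(ZZ^{\mathsf T}|S)-I_d$, so that $M_\infty=2E(D^2)$.

**Theorem 5.** *Suppose the conditions of Theorem* 3 *hold and $E(Z|S)=0$.*

*(a) If*

$$(H+1)\gamma-1>\{(1-\gamma)(H-1-\gamma)\}^{1/2},\tag{5.1}$$

*then there is a root that does not depend on the regression and has $H-1$ independent null vectors with $E(Zf)=0$.*

*(b) Suppose* (5.1) *fails and $I_d-\theta_+D$ is positive definite in every slice. Then $N$ is the number of eigenvalues of $E\{D^2(I_d-\theta_+D)^{-1}\}$ that exceed*

$$\frac{\gamma}{\theta_+\{1-\gamma(1+\theta_+)\}}.$$

*All of the principal angles tend to $\pi/2$ if and only if $N=0$.*

*(c) If $H=2$, the suppositions in (b) always hold. Let $\nu_1^2\ge\dots\ge\nu_d^2$ be the eigenvalues of $M_\infty/2$, with $\nu_j\ge0$. The roots are $\{(1-\gamma)\nu_j+\gamma/\nu_j\}^2$ for those $j$ with $\nu_j^2>\gamma/(1-\gamma)$, and*

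$$\sin^2\hat\vartheta_j\to\min\Big\{1,\ \frac{\gamma(1-\nu_j^2)}{(1-2\gamma)\nu_j^2}\Big\},\qquad j=1,\dots,d,$$

*where the limit is $1$ if $\nu_j=0$.*

Part (a) shows that $\hat M$ can have well-separated eigenvalues that carry no information about the central subspace. This occurs, for instance, with ten slices and $p/n=1/3$. With two slices the problem is close to a comparison of two covariance matrices, and the threshold in (c) agrees with that for spiked Fisher matrices (Wang and Yao (2017)).

**Example 3.** Let $X$ be normal, $d=1$, $Y=(\beta^{\mathsf T}X)^2$ and $H=2$. The population method is exact for every $p$. Here $\nu_1=4m\varphi(m)\approx0.857$, where $m$ is the upper quartile and $\varphi$ the density of $N(0,1)$. The limiting squared sine is about $0.18$ when $p/n=1/4$. It reaches one at $\gamma=\nu_1^2/(1+\nu_1^2)\approx0.424$.

## Appendix

*Proof of Theorem* 1. In this proof and the next, $Z$ denotes $\beta^{\mathsf T}X$.

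(a) Take $\beta$ to consist of eigenvectors of $M_{DR}$. The three terms of (1.2) are positive semi-definite, and the first gives $\mu_i\ge2\,\mathrm{var}\{E(Z_i^2|Y)\}$. By (2.1),

$$E(g|Y)-1=\delta\sum_i\{E(Z_i^2|Y)-1\}+E(\varepsilon|Y).$$

Minkowski's inequality gives the first bound. For the second, let $\xi=(\|X\|^2-\|Z\|^2)/(p-d)$. Then $E(g|Y)=E(\xi|Y)$, $E(\xi)=1$, and $E(\xi^2)=\kappa(p-d+2)/(p-d)$. Now use $\mu_0\le2\,\mathrm{var}(\xi)$.

(b) The first bound gives $\mu_0^{1/2}\le\Delta\mu_d^{1/2}$.

(c) Let $Y=\pm1$ with $E(Y|X)=\phi(Z)$, where $\phi$ is even, $|\phi|\le1$ and $E(\phi)=0$. Then $E(X|Y)=0$ and $E(XX^{\mathsf T}|Y)=I_p+YB$, where

$$B=E(\phi ZZ^{\mathsf T})\oplus cI_{p-d},\qquad c=\delta\,\mathrm{tr}\,E(\phi ZZ^{\mathsf T})+E(\phi\varepsilon).$$

Thus $M_{DR}=2B^2$.

Since $Z$ has a density, the functions $1$ and $Z_iZ_j$, $i\le j$, are linearly independent. The radial function $\varepsilon$ is orthogonal to all of them, so it can be added to the list if $\eta>0$. The inner products of a bounded even function with the listed functions can be prescribed freely. Otherwise some nonzero linear combination of them would be orthogonal to its own sign. After rescaling, $\phi$ attains any prescribed values up to a common positive factor.

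If $\eta>0$, prescribe $E(\phi ZZ^{\mathsf T})=I_d$ and $c=2$. If $\eta=0$ and $\Delta>1$, prescribe $\mathrm{diag}(t,\dots,t,1)$, so that $c=\delta\{1+(d-1)t\}$. Choose $t\in[1,r^{-1/2}]$, at or near the upper endpoint, so that $|c|>1$ and $c\ne t$. In both cases $\mu_0>\mu_d\ge r\mu_1>0$.

It remains to show that the span $\mathcal S$ of $\beta$ is the central subspace. Suppose $\mathcal S'$ satisfies (1.1) and has dimension at most $d$. Then $E(XX^{\mathsf T}|Y)$ acts as a scalar on each of $\mathcal S^\perp$ and $\mathcal S'^\perp$. These spaces intersect nontrivially because $p>2d$, so the two scalars agree almost surely. By construction, the vectors on which $E(XX^{\mathsf T}|Y)$ almost surely acts as this scalar are exactly those of $\mathcal S^\perp$. Hence $\mathcal S'^\perp\subset\mathcal S^\perp$ and $\mathcal S'=\mathcal S$. ∎

*Proof of Theorem* 2. Condition (1.3) is equivalent to $\kappa\to1$. So (a) implies (b) by the second bound in (2.2), and (b) clearly implies (c).

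Suppose (a) fails. Since $E(R^4)\ge1$, there is a subsequence on which $\kappa-1$ is bounded below by a positive constant. Fix $p>4$ in this subsequence and let $Z=(X_1,X_2)$. The Cauchy–Schwarz inequality and the bound on $\mathrm{var}(\xi)$ with $d=1$ give

$$\frac{(\kappa-1)^2}{3\kappa-1}\le\mathrm{var}\{E(Z_2^2|Z_1)\}\le\kappa-1+\frac{2\kappa}{p-1}<3\kappa-1=\mathrm{var}(Z_1^2).$$

By martingale convergence, there is a finite-valued function $Y_0$ of $Z_1^2$ such that

$$\mathrm{var}\{E(Z_1^2|Y_0)\}>\mathrm{var}\{E(Z_2^2|Y_0)\}\ge\frac{(\kappa-1)^2}{2(3\kappa-1)}.$$

Let $Y_1$ equal $Y_0$ or an independent copy of $Y_0$, each with probability $1/2$. This divides both variances by four, and makes $P(Y_1=y|X)$ bounded away from zero. Put

$$v_y=E\{(Z_2^2-1)1(Y_1=y)\}=E\{(g-1)1(Y_1=y)\}.$$

The $v_y$ sum to zero, so for small $t>0$ we can define $Y$ by

$$P(Y=y|X)=P(Y_1=y|X)-tv_y\,\mathrm{sign}(Z_2^2-Z_1^2).$$

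These probabilities are even in each coordinate. Hence $E(X|Y)=0$ and $E(XX^{\mathsf T}|Y)$ is diagonal. The sign function is orthogonal to $1$ and $g$, and its inner product with $Z_2^2$ is $2/\pi$. Therefore $\mu_0$ does not depend on $t$, and the second diagonal entry of $M_{DR}$ is $(1-2t/\pi)^2\mu_0$. For small $t$ the first entry still exceeds $\mu_0$. Thus

$$\mu_0/2\le\mu_2<\mu_0<\mu_1\le2(3\kappa-1),\qquad\mu_0\ge\frac{(\kappa-1)^2}{4(3\kappa-1)}.$$

Both $\mu_2$ and $\mu_2/\mu_1$ are bounded below along the subsequence, yet the method is not exact. The last paragraph of the previous proof shows that $d=2$. Off the subsequence, take $Y=\mathrm{sign}(X_1X_2)$, for which $\mu_1=\mu_2=8/\pi^2$. Hence (c) fails. ∎

*Proof of Theorem* 3. We represent $\hat M$ by rotated copies of the hat matrix, and pass to an operator on a tree whose spectrum can be found by completing squares. The tree is the free product Hilbert space of Voiculescu, Dykema and Nica (1992). The reduction of outlying eigenvalues to a finite matrix follows Benaych-Georges and Nadakuditi (2011) and Belinschi, Bercovici and Capitaine (2021).

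Besides standard properties of Wishart matrices and concentration on the rotation group, we use two results.

(F1) A uniformly rotated real projection and a bounded deterministic matrix, each having a limiting distribution, are almost surely asymptotically free (Collins and Śniady (2006)). That is, the normalized trace of an alternating product of polynomials in the two tends to zero if the normalized trace of every factor does.

(F2) Suppose deterministic matrices converge strongly, meaning that the normalized traces and the norms of their self-adjoint polynomials converge to those in an operator algebra with a faithful trace. Then, almost surely, they converge strongly jointly with a GOE matrix (Fan, Sun and Wang (2021), Section 4.2).

*Step 1: reduction to Gaussian noise.* Let $\beta$ be the first $d$ coordinate vectors, let $Z_i=\beta^{\mathsf T}U_i$, and let $S_i$ be the slice of observation $i$. By sphericity and (1.1), we may write

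$$U_i=\big(Z_i,\ (p-\|Z_i\|^2)^{1/2}G_i/\|G_i\|\big),$$

where the $G_i$ are independent $N(0,I_{p-d})$ vectors, independent of all the $(Z_i,R_i,Y_i)$. Let $\mathbb Z$ and $G$ be the matrices with rows $Z_i^{\mathsf T}$ and $G_i^{\mathsf T}$.

The fourth moments of $Z_i$ are bounded, so $\max_i\|Z_i\|^2/p\to0$ in probability. Also $\max_i|\,\|G_i\|^2/p-1|\to0$ in probability. By (C3), the data matrix after Step 0 differs from $(\mathbb Z,G)$ by $o_P(n^{1/2})$ in norm.

The same holds for the standard normal matrix obtained by giving the $U_i$ independent chi-distributed lengths. The sample covariance of that matrix has its spectrum in a fixed compact subset of $(0,\infty)$, with probability tending to one. Consequently, replacing the data by $(\mathbb Z,G)$ changes $\hat\Sigma^{-1/2}$ and $\hat M$ by $o_P(1)$. We make this replacement until the end of Step 6.

By (C2) and the continuity of $F$, the empirical distribution function of the $Y_i$ converges uniformly to $F$ in probability. Thus $S_i=\lceil HF(Y_i)\rceil$ for all but $o_P(n)$ indices. From now on, allow complex coefficients in $\mathcal L$, and associate $f\in\mathcal L$ with the vector $n^{-1/2}\{f(Z_i,S_i)\}_{i\le n}$. By (C2) and the bounded fourth moments, the inner products of these vectors converge in probability to those of $\mathcal L$.

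*Step 2: an identity for $\hat M$.* Let $n^{1/2}W$ be the standardized data matrix, so that $W^{\mathsf T}W=I_p$, and put $q=WW^{\mathsf T}$. Let $e=n^{-1/2}(1,\dots,1)^{\mathsf T}$, let $P_h$ be the coordinate projection onto slice $h$, and let $u=\sum_h\exp(2\pi\mathrm ih/H)P_h$. Multiplication by $u$ preserves $\mathcal L$. For an $n\times n$ matrix $B$, write $B_k=u^kBu^{-k}$. Then

$$\sum_{k=0}^{H-1}B_k=H\sum_hP_hBP_h.$$

Sums over $k\ge1$ below end at $H-1$.

The first two moments in slice $h$ are $HW^{\mathsf T}P_he$ and $HW^{\mathsf T}P_hW$. Let $J=\sum_{k\ge1}(ee^{\mathsf T})_k$, which is the projection onto the centered slice indicators. Substitution in (1.2) gives

$$K_n:=\tfrac12W\hat MW^{\mathsf T}=q\Big\{\sum_{k\ge1}q_k+JqJ+\mathrm{tr}(JqJ)J\Big\}q.\tag{A.1}$$

Let $\bar q$ be the projection onto the columns of $G$, and let $A=(e,n^{-1/2}\mathbb Z)$. Since $q+ee^{\mathsf T}$ projects onto the columns of $(A,G)$,

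$$q=\bar q+(I-\bar q)A\{A^{\mathsf T}(I-\bar q)A\}^{-1}A^{\mathsf T}(I-\bar q)-ee^{\mathsf T}.\tag{A.2}$$

We also put $\bar K_n=\bar q(\sum_{k\ge1}\bar q_k)\bar q$.

*Step 3: the limiting operator.* Let $s=(\bar q-\gamma I)/\{\gamma(1-\gamma)\}^{1/2}$. A word is a string $w=k_1\cdots k_r$ of letters from $\{0,\dots,H-1\}$ in which adjacent letters differ. Put $s_w=s_{k_1}\cdots s_{k_r}$ and $s_\emptyset=I$. We claim that, for $f,f'\in\mathcal L$,

$$\langle s_wf,s_{w'}f'\rangle\to1(w=w')\langle f,f'\rangle\quad\text{in probability}.\tag{A.3}$$

Condition on all the $(Z_i,S_i)$ and order the observations by slice. For a nonempty word,

$$u^js_w=u^{j+k_1}s\,u^{k_2-k_1}s\cdots s\,u^{-k_r}.$$

After end factors equal to $I$ are deleted, every factor has normalized trace tending to zero. By (F1), $n^{-1}\mathrm{tr}(u^js_w)\to0$ for all $j$, and hence $n^{-1}\mathrm{tr}(P_hs_w)\to0$ for all $h$.

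Let $O$ be block diagonal, with an independent uniform rotation in each slice. It commutes with $u$, so $Os_wO^{\mathsf T}$ has the law of $s_w$. Given $s_w$ and bounded vectors $x,y$, the variable $x^*Os_wO^{\mathsf T}y$ has mean

$$\sum_h(H/n)\,\mathrm{tr}(P_hs_w)\,x^*P_hy.$$

It is a Lipschitz function of $O$ with bounded constant, so its variance is $O(1/n)$. Thus $x^*s_wy\to0$ in probability.

Finally, $s^2-I$ is a constant multiple of $s$. By induction on length, $s_w^*s_{w'}$ is $1(w=w')I$ plus a fixed linear combination of the $s_v$ with $v\ne\emptyset$. This proves (A.3).

Regard the words as the vertices of a tree with root $\emptyset$, in which a parent $w$ is joined to its child $kw$ by an edge of color $k$. Every vertex meets one edge of each color. Let $\mathcal H$ be the space of square-summable families $x=(x_w)$ with $x_w\in\mathcal L$. For finitely supported $x$, put $\iota x=\sum_ws_wx_w\in\mathbb C^n$. By (A.3), $\iota$ preserves inner products in the limit.

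We have $\bar q_k\iota=\iota\bar Q_k$, where $\bar Q_k$ acts on the pair of parent and child values of each edge of color $k$ as the projection onto $(\gamma^{1/2},(1-\gamma)^{1/2})$.

Let $\Pi_k^e$ and $\Pi_k^z$ be the projections in $\mathcal L$ onto $u^k\,\mathrm{span}(1)$ and $u^k\,\mathrm{span}(Z)$, and let $\Pi_k=\Pi_k^e+\Pi_k^z$. By (A.3), $A^{\mathsf T}(I-\bar q)A\to(1-\gamma)I$. Moreover,

$$(1-\gamma)^{-1/2}(I-\bar q_k)f=(1-\gamma)^{1/2}f-\gamma^{1/2}s_kf.$$

So (A.2) shows that $q_k$ corresponds in the limit to a projection $Q_k$ that agrees with $\bar Q_k$ with one exception. On the $\Pi_k$-component of the root edge of color $k$, it sends $(x_\emptyset,x_k)$ to $(\Pi_k^zx_\emptyset,\Pi_kx_k)$.

The matrix $J$ corresponds to the map $f\mapsto E(f|S)-E(f)$ at the root, extended by zero, which we also call $J$. Then $JQ_0J=\gamma J+(1-\gamma)J\Pi_0^zJ$, and its trace is $\tau$. Define

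$$K=Q_0\Big\{\sum_{k\ge1}Q_k+JQ_0J+\tau J\Big\}Q_0,\qquad\bar K=\bar Q_0\Big(\sum_{k\ge1}\bar Q_k\Big)\bar Q_0.$$

Expanding (A.1) by (A.2) and using (A.3), we obtain finitely many finitely supported $y_i\in\mathcal H$ and a Hermitian matrix $C$ such that

$$K=\bar K+\sum_{i,j}C_{ij}y_iy_j^*,\qquad K_n=\bar K_n+\sum_{i,j}C_{ij}(\iota y_i)(\iota y_j)^*+o_P(1),\tag{A.4}$$

where the error is in operator norm. Hence, for finitely supported $x,y$ and every polynomial $\psi$,

$$\langle\iota x,\psi(K_n)\iota y\rangle\to\langle x,\psi(K)y\rangle.\tag{A.5}$$

The same holds for $\bar K_n$ and $\bar K$. All of these operators are uniformly bounded, so (A.5) extends to continuous $\psi$.

*Step 4: the spectrum of $K$.* Let $\mathcal R$ be the range of $Q_0$ and put $\zeta=\{(1-\gamma)/\gamma\}^{1/2}$. Then $x\in\mathcal R$ if and only if $x_\emptyset\in\mathcal L_0$ and $x_{0w}=\zeta x_w$ on every edge of color $0$. At the root edge, this equality is required only of the $(I-\Pi_0)$-component.

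Let $\mathcal D_\theta x$ be the family with the following coordinates:

- $\theta^{-1/2}\{(1-\gamma)^{1/2}x_{kw}-\theta\gamma^{1/2}x_w\}$ for each edge of color $k\ge1$, keeping only the $(I-\Pi_k)$-component when $w=\emptyset$;
- $\{(1-\rho)/\theta\}^{1/2}\Pi_kx_k$ for each $k\ge1$;
- $(\gamma a)^{1/2}\Pi_0x_0$.

We claim that, for $x\in\mathcal R$ and $0<\theta\le\theta_+$,

$$\lambda\|x\|^2-\langle x,Kx\rangle=T_\lambda(x_\emptyset)+\|\mathcal D_\theta x\|^2,\tag{A.6}$$

where $T_\lambda$ is extended to a Hermitian form.

To prove this, attach to an edge with parent value $v$ and child value $v'$ the number

$$\begin{cases}(a+\rho)\|v'\|^2+\rho\|v\|^2-\|Q_k(v,v')\|^2,&\text{for color }k\ge1,\\a\{\gamma\|v'\|^2-(1-\gamma)\|v\|^2\},&\text{for color }0.\end{cases}$$

Write $f=x_\emptyset$. Collecting the terms at each vertex and using (4.1), we find that these numbers sum to

$$\lambda\|x\|^2-a\|f\|^2-\sum_{k\ge1}\|Q_kx\|^2.$$

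Now evaluate them edge by edge, using $a+\rho-1+\gamma=(1-\gamma)/\theta$ and $\rho-\gamma=\gamma\theta$. Apart from the exceptional components at the root, an edge of color $0$ contributes zero, and any other edge contributes the squared norm of its coordinate in $\mathcal D_\theta x$. For the exceptional components, use $a+\rho-1=(1-\rho)/\theta$. The sum is therefore also equal to

$$\|\mathcal D_\theta x\|^2+\sum_{k\ge1}\{\rho\|\Pi_k^ef\|^2-(1-\rho)\|\Pi_k^zf\|^2\}-(1-\gamma)a\|\Pi_0^zf\|^2.$$

Parseval's identity over the $H$ slices gives

$$\sum_{k\ge1}\|\Pi_k^ef\|^2=\mathrm{var}\{E(f|S)\},\qquad\sum_{k\ge1}\|\Pi_k^zf\|^2=\mathrm{tr}\,\mathrm{var}\{E(Zf|S)\}.$$

The remaining part of $\langle x,Kx\rangle$ is $(\gamma+\tau)\|Jf\|^2+(1-\gamma)\|\Pi_0^zJf\|^2$. Subtracting it gives (A.6).

Given a value at a vertex other than the root, define its *$\theta$-extension* to the descendants by multiplying by $\zeta$ along edges of color $0$ and by $\theta/\zeta$ along the other edges. Split the squared norm of a generation according to whether the first letter is zero. The resulting pair evolves by the irreducible nonnegative matrix

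$$B_\theta=\begin{pmatrix}0&\zeta^2\\(H-1)\theta^2/\zeta^2&(H-2)\theta^2/\zeta^2\end{pmatrix},\qquad\det(I-B_\theta)=1-\theta^2/\theta_+^2.$$

Its eigenvalues have opposite signs, so its Perron root is less than one for $\theta<\theta_+$ and equals one at $\theta_+$. Thus an extension has squared norm $O\{(\theta_+-\theta)^{-1}\}$ for $\theta<\theta_+$. At $\theta_+$, no nonzero extension is square-summable.

The set $\{\mathcal D_\theta y:y\in\mathcal R,\ y_\emptyset=0\}$ is dense in the space of square-summable coordinate families. Indeed, for $\theta<\theta_+$, any single coordinate is obtained by placing a suitable value at the child end of its edge, taking the $\theta$-extension, and putting zero elsewhere. For $\theta=\theta_+$, use the $\theta'$-extension with $\theta'\uparrow\theta_+$. The unwanted coordinates then have squared norm $O\{(\theta_+-\theta')^2\}\|y\|^2$, which tends to zero.

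Suppose $Kx=\lambda x$ with $\lambda\ge\lambda_+$. Then $x\in\mathcal R$. Polarize (A.6) and test against $y\in\mathcal R$. Those $y$ with $y_\emptyset=0$ give $\mathcal D_\theta x=0$. General $y$ then show that $f=x_\emptyset$ is a null vector of $T_\lambda$.

The equation $\mathcal D_\theta x=0$ determines $x\in\mathcal R$ from $f$. It says that

$$x_0=\zeta(I-\Pi_0)f,\qquad x_k=(\theta/\zeta)(I-\Pi_k)f\quad(k\ge1),\tag{A.7}$$

and that $x$ continues by $\theta$-extension. Denote this family by $\mathcal E_\theta f$. We also have

$$(I-\Pi_k)f=0\text{ for all }k\quad\Longrightarrow\quad f=0.\tag{A.8}$$

To see this, note that such an $f$ equals both $l_0(Z)$ and $\exp(2\pi\mathrm iS/H)\,l_1(Z)$ for affine functions $l_0,l_1$. Every slice has positive probability and $Z$ has a density. So $l_0=\exp(2\pi\mathrm ih/H)\,l_1$ identically for every $h$, which forces $f=0$.

It follows that $\lambda_+$ is not an eigenvalue of $K$. For $\lambda>\lambda_+$, (A.6) shows that $\mathcal E_\theta$ maps the null space of $T_\lambda$ bijectively onto the eigenspace of $K$ at $\lambda$.

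Next apply (A.6) at another value $\lambda'$ to $x=\mathcal E_\theta f$. This gives

$$T_{\lambda'}(f)\le T_\lambda(f)+(\lambda'-\lambda)\|\mathcal E_\theta f\|^2,$$

with equality at $\lambda'=\lambda$. Hence

$$\partial T_\lambda(f)/\partial\lambda=\|\mathcal E_\theta f\|^2\ge\|f\|^2.$$

The ordered eigenvalues of $T_\lambda$ are thus continuous on $[\lambda_+,\infty)$ and increase strictly to infinity. This proves the assertion about $N$. It also shows that the extensions $x^{(j)}$ of the $f_j$ are orthonormal eigenvectors of $K$, with eigenvalues $\ell_j$.

*Step 5: sample eigenvalues.* The calculation leading to (A.6) also applies to $\bar K$ on the range of $\bar Q_0$. There are then no exceptional components, and $T_\lambda(f)$ is replaced by $a\|f\|^2$. So $\bar K\le\lambda_+$. For a unit vector $f$ placed at the root, the variational formula for the inverse gives

$$\langle f,(\lambda-\bar K)^{-1}f\rangle=\frac1a+\frac{1-\gamma}{\lambda},\qquad\lambda>\lambda_+.$$

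As $\lambda\downarrow\lambda_+$ this function stays bounded. Its derivative does not, because $d\lambda/d\theta$ vanishes at $\theta_+$ while $da/d\theta=-(1-\gamma)/\theta^2-\gamma\ne0$. Hence the spectral measure of $f$ has upper endpoint $\lambda_+$ and has no atom there.

This measure is the limiting spectral distribution of $\bar K_n$. Indeed, for a polynomial in the $s_k$, the limiting normalized trace and the matrix element at the root both equal the coefficient of $s_\emptyset$. By (A.4), it is also the limiting spectral distribution of $K_n$.

To apply (F2), view $G$, suitably scaled, as an off-diagonal block of a GOE matrix of size $n+p-d$. The deterministic matrices are $u\oplus0$ and the two block projections. They commute and have a fixed finite joint spectrum with positive limiting proportions, so they converge strongly. The nonzero eigenvalues of $GG^{\mathsf T}/n$ stay away from zero, so $\bar q$ is a fixed continuous function of this matrix with probability tending to one. By polynomial approximation and (F2), $\|\bar K_n\|$ converges to the norm of its limit. Since the trace is faithful, this norm is the upper endpoint $\lambda_+$.

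Fix $\lambda>\lambda_+$ that is not a root, and let $\Gamma$ have entries $\langle y_i,(\lambda-\bar K)^{-1}y_j\rangle$. Conjugate $\lambda-K$ by $(\lambda-\bar K)^{-1/2}$. This shows that the number of eigenvalues of $K$ above $\lambda$ equals the number of eigenvalues of $\Gamma^{1/2}C\Gamma^{1/2}$ above one, and that none of the latter equals one.

The same count applies to the expression for $K_n$ in (A.4) without its $o_P(1)$ term. By (A.5), its matrix $\Gamma_n$ converges to $\Gamma$. So the two counts agree with probability tending to one. Weyl's inequality now gives (a) for $j\le N$, and the upper bound for $j>N$. The lower bound holds because $\lambda_+$ lies in the support of the limiting spectral distribution.

*Step 6: angles.* Let $\epsilon_n\downarrow0$, and let $\mathcal V_n$ be the spectral subspace of $K_n$ for $[\lambda_+-\epsilon_n,\infty)$. By Step 5 its dimension is $o_P(n)$. Since $\lambda_+$ is not an eigenvalue of $K$, (A.5) gives

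$$\langle\iota x,\Pi(\mathcal V_n)\iota y\rangle\to\sum_{j\le N}\langle x,x^{(j)}\rangle\langle x^{(j)},y\rangle\tag{A.9}$$

for finitely supported $x,y$. The analogous limit holds for the cluster of eigenvalues at each root. By (A.7), $\Pi_0x_0^{(j)}=0$, and therefore $\|\Pi(\mathcal V_n)sA\|=o_P(1)$.

Let $z=Wv$ be a real unit vector in $\mathcal V_n$. Write $\hat\Sigma^{-1/2}v=(b_1,b_2)$ with $b_1\in\mathbb R^d$. For some intercept $b_0$,

$$z=A(b_0,b_1^{\mathsf T})^{\mathsf T}+n^{-1/2}Gb_2.$$

Multiply by $A^{\mathsf T}(I-\bar q)$, and use $A^{\mathsf T}sz=o_P(1)$ and $e^{\mathsf T}z=0$. Uniformly in $z$, we obtain

$$b_0=o_P(1),\qquad b_1=n^{-1/2}\mathbb Z^{\mathsf T}z+o_P(1),\qquad n^{-1}\|Gb_2\|^2=1-\|b_1\|^2+o_P(1).$$

Choose an orthonormal basis $\bar W$ of the range of $\bar q$ as a function of $\bar q$. By rotational invariance, $\Lambda=\bar W^{\mathsf T}GG^{\mathsf T}\bar W$ is a standard Wishart matrix with $n$ degrees of freedom, independent of $\bar q$ and the $(Z_i,S_i)$. With $y=n^{-1/2}\bar W^{\mathsf T}Gb_2$, we have $\|b_2\|^2=ny^{\mathsf T}\Lambda^{-1}y$.

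As $z$ varies, $y$ stays in a subspace of dimension $m=o_P(n)$ that is determined by $\bar q$ and the $(Z_i,S_i)$. The compression of $\Lambda^{-1}$ to this subspace is the inverse of an $m\times m$ Wishart matrix with $n-p+d+m$ degrees of freedom (Muirhead (1982), Theorem 3.2.11). So the compression of $n\Lambda^{-1}$ is $(1-\gamma)^{-1}I+o_P(1)$ in norm. Therefore, uniformly in $z$,

$$\frac{\|b_1\|^2}{\|b_1\|^2+\|b_2\|^2}=\frac{(1-\gamma)t}{1-\gamma t}+o_P(1),\qquad t=n^{-1}\|\mathbb Z^{\mathsf T}z\|^2.\tag{A.10}$$

We now return to the actual eigenvectors $\hat v_j$, keeping $W$ as above. Let $\epsilon_n$ decrease so slowly that the errors in Step 1 and in part (a) for $j\le d$ are $o_P(\epsilon_n)$. Then $W\hat v_1,\dots,W\hat v_d$ are within $o_P(1)$ of $\mathcal V_n$, and (A.10) holds uniformly over the unit vectors in their span.

The function of $t$ in (A.10) is increasing. By the Courant–Fischer formula, the squared cosines are, up to $o_P(1)$, its values at the eigenvalues of

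$$\hat\Omega=n^{-1}\sum_{j\le d}\mathbb Z^{\mathsf T}W\hat v_j\hat v_j^{\mathsf T}W^{\mathsf T}\mathbb Z.$$

Under the condition in (b), the indices $j\le\min(d,N)$ make up whole clusters, whose spectral projections are stable under $o_P(1)$ perturbations. Their contribution to $\hat\Omega$ tends to $\Omega$. If $N<d$, they exhaust the limit (A.9), so the remaining indices contribute $o_P(1)$. This proves (b).

In all cases, (A.9) gives $\hat\Omega\le\Omega_N+o_P(1)$, where $\Omega_N=\sum_{j\le N}E(Zf_j)E(Zf_j)^{\mathsf T}$. Bessel's inequality gives $\|\Omega_N\|\le1$. If equality held, some nonzero element of $\mathcal H$ supported at the root would be a finite sum $\sum_\theta\mathcal E_\theta f_\theta$ over distinct values of $\theta$. Evaluate this sum at a word that ends in $k$ and has $r$ nonzero letters. We get

$$\sum_\theta\theta^r(I-\Pi_k)f_\theta=0\qquad\text{for all }k\text{ and all }r\ge1.$$

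By Vandermonde's determinant, every $(I-\Pi_k)f_\theta$ vanishes. By (A.8), every $f_\theta$ vanishes, a contradiction. Hence $\|\Omega_N\|<1$, which proves (c). ∎

*Proof of Theorem* 4. For $\gamma>0$, use Theorem 3(c).

Let $\gamma=0$, and condition on all the $(Z_i,S_i)$. The vectors formed by the last $p-d$ coordinates of the $U_i$ are independent, centered and uniformly sub-Gaussian. Their covariance matrices are $(p-\|Z_i\|^2)I/(p-d)$. By Bernstein's inequality over a $1/4$-net of the unit sphere, their second moment matrix in each slice is $I+o_P(1)$ in norm. Their sample cross moments with $(1,Z_i)$ have expected squared Frobenius norm $O(p/n)$.

The slice moments of the $Z_i$ converge, as in Step 1 above. By (C3), replacing $U_i$ by $c_iX_i$ changes all of these matrices by $o_P(1)$. Thus $\hat\Sigma=I+o_P(1)$ and $\hat M=(M_\infty\oplus0)+o_P(1)$. The trace in (1.2) causes no difficulty, because the matrix involved has rank less than $H$. Since $M_\infty$ is positive definite, the leading $d$-dimensional spectral projection converges. ∎

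*Proof of Theorem* 5. When $E(Z|S)=0$, the form (4.2) has no cross terms between $\alpha(S)$ and $b(S)^{\mathsf T}Z$. For centered $f=\alpha(S)$, we have $E(Zf)=0$ and

$$T_\lambda(f)=\{(1-\gamma)/\theta+1-(H+1)\gamma\}E(f^2).$$

The coefficient vanishes at some $\theta<\theta_+$ if and only if (5.1) holds. This proves (a).

For $f=b(S)^{\mathsf T}Z$, put $V=I_d+D$. Then $E(Zf|S)=Vb$, and

$$\frac{\theta}{1-\rho}T_\lambda(f)=E\{b^{\mathsf T}V(I_d-\theta D)b\}-(1-\rho)\|E(Vb)\|^2.\tag{A.11}$$

Under the suppositions in (b), the first term is positive definite for $\theta\le\theta_+$. By a Schur complement, the number of negative eigenvalues of (A.11) is the number of eigenvalues of $(1-\rho)\Psi$ above one, where

$$\Psi=E\{V(I_d-\theta D)^{-1}\}=I_d+\theta(1+\theta)E\{D^2(I_d-\theta D)^{-1}\}.$$

The last equality uses $E(D)=0$. Taking $\theta=\theta_+$ gives the stated count, and in particular $N\le d$. A nonzero null vector of (A.11) must have $E(Zf)=E(Vb)\ne0$. So $\Omega=0$ if and only if $N=0$, and (b) follows from (4.3).

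Let $H=2$. Then $\theta_+=1$, and (5.1) fails because $\gamma<1/2$. The two values of $D$ are opposite, and both values of $V$ are positive definite. Hence $I_d-D$ is positive definite.

Diagonalizing $D$ splits (A.11) into scalar problems with $D=\pm\nu$. In each of them,

$$\Psi=\frac{1+\theta\nu^2}{1-\theta^2\nu^2},\qquad h(\theta):=\frac1\Psi-(1-\rho)=(1+\theta)\Big(\gamma-\frac{\theta\nu^2}{1+\theta\nu^2}\Big).$$

For $\nu>0$, the only zero of $h$ is $\theta=\gamma/\{(1-\gamma)\nu^2\}$. It lies below one exactly when $\nu^2>\gamma/(1-\gamma)$. Substitution in $\lambda=\gamma(1-\gamma)(1+\theta)^2/\theta$ gives the stated root.

The null vector is $b=(1-\theta D)^{-1}$, and it has $E(Zf)=\Psi$. With $b$ held fixed, the derivative of the right side of (A.11) with respect to $\theta$ is $\Psi^2h'(\theta)$. At the root, $h'(\theta)=-(1+\theta)(1-\gamma)^2\nu^2$. Normalizing by $\partial T_\lambda/\partial\lambda$ therefore gives

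$$\omega=\frac{\theta\,\lambda'(\theta)}{(1-\rho)h'(\theta)}=\frac{1-\theta}{1-\rho}.$$

By (4.3), the squared cosine tends to $(1-\gamma)(1-\theta)/(1-2\gamma)$, which is equivalent to the stated formula. A coordinate with no root has $\omega=0$. ∎
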